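# Asymptotic Expansions of Sampled Marginal Values in Two-Stage Stochastic Programming with Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample average approximations of two-stage programs with fixed complete linear recourse are studied. The first stage is a convex quadratic program on a polytope, and the random costs and technology matrix are bounded. The right-hand side has a smooth, rapidly decreasing conditional density. Near the optimum, this density is positive and the expected recourse function is strongly convex. Although the sampled recourse function is piecewise linear, the bias of the optimal value for sample size $n$ is shown to be
$$a_1n^{-1}+a_{3/2}n^{-3/2}+(a_2+\mathcal B_n)n^{-2}+o(n^{-2}).$$
The term $\mathcal B_n$ is an explicit sum of periodic Bernoulli functions, determined by arithmetic relations among the second-stage dual prices. It decides whether the jackknife removes the leading bias. For rational linear programs with finitely many values of the costs and technology matrix, the expansion continues to every order with periodic coefficients. The normalized optimal tenders approach their limit law with Wasserstein error $O(n^{-1/2})$.

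**Keywords.** Two-stage stochastic programs, marginal values, sample average approximation, bias, asymptotic expansion, jackknife

**2020 Mathematics Subject Classification:** 90C15, 90C31, 62E20

## 1 Introduction

Our object is the two-stage model

$$(1.1)\qquad \min\{g(x)+Q_\mu(Ax):x\in C\},$$

$$(1.2)\qquad Q_\mu(\chi)=\int\tilde Q(q,z-T\chi)\,\mu(\mathrm d(q,T,z)),$$

$$(1.3)\qquad \tilde Q(q,t)=\min\{q^\top y:Wy=t,\ y\ge0\}.$$

The function $g$ is convex quadratic, possibly linear, $C\subset\mathbb R^m$ is a non-empty polytope, $A\in L(\mathbb R^m,\mathbb R^s)$ and $W\in L(\mathbb R^{\bar m},\mathbb R^r)$. The measure $\mu$ is the joint law of $q\in\mathbb R^{\bar m}$, $T\in L(\mathbb R^s,\mathbb R^r)$ and $z\in\mathbb R^r$. For convex $v:\mathbb R^s\to\mathbb R$, the marginal value is $\varphi(v)=\min\{g(x)+v(Ax):x\in C\}$. We fix a solution $x_*$ of (1.1) and call $\chi_*=Ax_*$ the optimal tender. The following assumptions are in force throughout.

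(A1) $W(\mathbb R^{\bar m}_+)=\mathbb R^r$.

(A2) The pair $(q,T)$ is bounded, and $M_D(q)=\{d:W^\top d\le q\}\neq\emptyset$.

(A3) Given $(q,T)$, the vector $z$ has a density $\Theta_{q,T}$. These densities form a bounded subset of the Schwartz space.

(A4) $\Theta_{q,T}(T\chi)>0$ for all $(q,T)$ and all $\chi$ in a fixed neighbourhood of $\chi_*$.

(A5) $H=\nabla^2Q_\mu(\chi_*)$ is positive definite.

By (A1)–(A3), $Q_\mu$ is convex and infinitely differentiable. By (A5), $\chi_*$ is unique, while $x_*$ need not be. Fixed $q$ and $T=I$ give the model of Dentcheva, Römisch and Schultz [3]. There, (A3) and (A4) hold for every non-degenerate normal law, and (A5) follows once $M_D$ has interior points [19]. The choice $r=1$, $W=(1,-1)$ gives linearly constrained quantile regression.

In computations, $\mu$ is replaced by the empirical measure $\mu_n$ of $n$ independent observations. The value $\hat\varphi_n=\varphi(Q_{\mu_n})$ is biased downwards. This bias survives averaging over replications and enters the usual estimates of optimality gaps [10]. Its leading term is described by the second-order directional derivative of $\varphi$, which was computed in [3], [2]; for the statistical use of such derivatives see [20], [21]. Bias corrections such as those in [13] depend on the terms that come next.

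For smooth integrands, Taylor's formula supplies these terms. In (1.1), however, $Q_{\mu_n}$ is piecewise linear. Already for the sample median, linearizing the solution leaves an error of order $n^{-3/4}$ instead of $n^{-1}$ ([7], cf. [12]). We show that expectations can nevertheless be expanded.

- The bias is expanded up to $o(n^{-2})$, without strict complementarity and without a Cramér condition. The coefficient of $n^{-2}$ may oscillate, and we compute the oscillation (Theorem 4.1). This yields a necessary and sufficient condition for the jackknife to have bias $o(1/n)$ (Corollary 4.3).
- If $g$ is linear, $(q,T)$ has finitely many values and the data are rational, the bias has a complete expansion with periodic coefficients (Theorem 4.5). Extrapolation along multiples of the period then reduces it below any prescribed power of $1/n$ (Corollary 4.6).
- The limit theorem for optimal tenders, of the type given in [8], holds with Wasserstein error $O(n^{-1/2})$ (Theorem 4.7).

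The closest results known to us concern special models. Sample quantiles have classical expansions [16], and the bias of the newsvendor problem with uniform demand is computed in [6]. For unconstrained regression quantiles, the exact density of [9] leads to a normal approximation of order $n^{-1/2}$ up to logarithms [15], and the $1/n$ bias of the estimator is studied in [5]. General nonsmooth theory, such as [11], gives convergence rates rather than expansions. We know of no expansion beyond the term $1/n$ for general linear recourse.

Our method is to average over linear perturbations of size $1/n$ and to change variables. Similar formulas for smooth estimators appear in [22]. The Hessian of each observation enters only through its minors, and these have bounded local mass even when the recourse function has kinks. Convexity then removes the averaging. The use of kernels with compact spectrum, and the appearance of periodic corrections for lattice laws, go back to the theory of sums of independent variables [4], [23].

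Section 2 introduces the quantities that occur in the expansion. Section 3 treats the averaged marginal values, and Section 4 contains the main results.

## 2 Dual Prices and Second-Order Data

For fixed $\chi$, the dual program $\max\{(z-T\chi)^\top d:d\in M_D(q)\}$ almost surely has a unique optimal vertex $d$. We call $\Pi(\chi)=T^\top d$ the price vector. It is uniformly bounded by (A1) and (A2), and $\nabla Q_\mu(\chi)=-\mathbb E\,\Pi(\chi)$. Put
$$\lambda_*=\mathbb E\,\Pi(\chi_*),\qquad \Sigma=\operatorname{Cov}\Pi(\chi_*),\qquad Z\sim N(0,\Sigma).$$

By (A4), for $\chi$ near $\chi_*$ every vertex of $M_D(q)$ is optimal with positive conditional probability. The laws of these $\Pi(\chi)$ therefore have the same null sets. If some $w^\top\Pi(\chi)$ is almost surely constant, then $w^\top\nabla Q_\mu$ is constant near $\chi_*$, and (A5) gives $w=0$. Hence all their covariance matrices are positive definite.

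It follows that the group
$$\Lambda=\{w\in\mathbb R^s: w^\top\Pi(\chi_*)\text{ is almost surely constant modulo }1\}$$
is discrete. For $w\in\Lambda$, let $\gamma(w)\in[0,1)$ be the value of $w^\top(\lambda_*-\Pi(\chi_*))$ modulo 1. Let $\Lambda_0$ contain one vector from each pair $\pm w$ of primitive vectors of $\Lambda$.

For an edge of $M_D(q)$, let $e$ be the difference of its end points and $K_e$ its normal cone. With integration against $(r-1)$-dimensional measure, set

$$(2.1)\qquad \rho_e=\frac1{|e|}\int_{K_e}\Theta_{q,T}(T\chi_*+y)\,\mathrm dy,\qquad H_w=\mathbb E\sum_{\text{edges with }e^\top Tw=0}\rho_e\,T^\top ee^\top T .$$

Lemma 3.1 will show that $H_0=H$.

The first stage enters through $p(\chi)=\min\{g(x):x\in C,\ Ax=\chi\}$. This convex function is piecewise linear-quadratic, so its proximal map is piecewise affine ([18], 11.32 and 12.30). Optimality means $\lambda_*\in\partial p(\chi_*)$. Let $J_0$ be the directional derivative of the proximal map at $\chi_*+\lambda_*$. There is a finite subdivision of $\mathbb R^s$ into full-dimensional polyhedral cones $\Gamma_k$ such that $J_0t=P_kt$ on $\Gamma_k$, with symmetric matrices $0\preceq P_k\preceq I$.

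Put $L_k=I-P_k+HP_k$. The operator $J_0^{-1}-I$ is maximal monotone and $H$ is positive definite. Hence the map that equals $L_k$ on $\Gamma_k$ is a bijection of $\mathbb R^s$. Define
$$Y(\xi)=P_kL_k^{-1}\xi\quad(\xi\in L_k\Gamma_k),\qquad \nu_k=\mathbb P(Z\in L_k\Gamma_k).$$

We call (1.1) *regular* if $J_0$ is linear, and we then use the single cone $\mathbb R^s$. Strict complementarity at one solution $x$, that is, $A^\top\lambda_*-\nabla g(x)\in\operatorname{ri}N_C(x)$, is sufficient. Indeed, minimize $g(x')+\frac12|Ax'-\chi_*-\lambda_*-t|^2$ over the affine hull of the smallest face containing $x$. The minimizer closest to $x$ is affine in $t$, and for small $t$ it is feasible and optimal on $C$.

Finally, put $G_{k,w}=I-P_k+P_k^{1/2}H_wP_k^{1/2}$, so that $\det G_{k,0}=\det L_k$. For $w\in\Lambda\setminus\{0\}$ let

$$(2.2)\qquad \beta(w)=\sum_{k:\,P_kw=w}\nu_k\,\frac{\operatorname{tr}\operatorname{adj}G_{k,w}}{\det G_{k,0}}\ \ge 0,$$

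where adj denotes the adjugate. This number depends only on the line $\mathbb Rw$.

**Lemma 2.1** *The sum $\sum_{w\in\Lambda_0}\beta(w)$ converges. If $T$ has finitely many values, only finitely many of its terms are non-zero.*

**Proof:** For $s=1$ there is at most one term. Let $s>1$ and fix $k$. By (2.1), $G_{k,0}=\int aa^\top\sigma(\mathrm da)$ for a measure $\sigma$ carried by the vectors $P_k^{1/2}T^\top e$ and the columns of $(I-P_k)^{1/2}$. If $P_kw=w$, then $G_{k,w}$ is the same integral over $w^\perp$. The Cauchy–Binet formula gives
$$(s-1)!\,\operatorname{tr}\operatorname{adj}G_{k,w}=\int_{(w^\perp)^{s-1}}|a_1\wedge\dots\wedge a_{s-1}|^2\,\mathrm d\sigma^{s-1}.$$
An independent $(s-1)$-tuple is orthogonal to only one line. These traces therefore sum to at most $\operatorname{tr}\operatorname{adj}G_{k,0}$. The second claim holds because $W$ allows only finitely many edge directions. □

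With $\{t\}$ the fractional part and $B_2(t)=\{t\}^2-\{t\}+\frac16$, we may thus define

$$(2.3)\qquad \mathcal B_n(u)=\sum_{w\in\Lambda_0}\frac{\beta(w)}{2|w|^2}B_2\big(n\gamma(w)-w^\top u\big)=\sum_{w\in\Lambda\setminus\{0\}}\frac{\beta(w)}{4\pi^2|w|^2}\,e^{2\pi i(n\gamma(w)-w^\top u)} .$$

These functions are uniformly bounded and equicontinuous. The number $\mathcal B_n$ in the abstract is $\mathcal B_n(0)$.

In the next two examples $q$ is fixed, $T=A=I$, $g$ is linear and $x_*$ is interior to $C$. Hence $J_0=I$.

**Example 2.2** Take simple recourse, $W=(I,-I)$, with $\delta_j=q_j^++q_j^->0$. Let $\alpha_j$ and $\Theta_j$ be the distribution function and the density of $z_j$ at $\chi_{*j}$. Only the coordinate directions contribute, and
$$\mathcal B_n(0)=\sum_j\frac{\delta_j}{2\Theta_j}B_2(n\alpha_j).$$

**Example 2.3** Let $\tilde Q(q,t)=\max\{0,t_1,t_2\}$. Denote by $\alpha_j$ the probability that the $j$-th vertex of the triangle $M_D$ is optimal, and by $\rho_j$ the weight of the opposite edge. Then
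$$\mathcal B_n(0)=\frac{\rho_0B_2(n\alpha_0)+\rho_1B_2(n\alpha_1)+\rho_2B_2(n\alpha_2)}{2(\rho_0\rho_1+\rho_0\rho_2+\rho_1\rho_2)} .$$
If the vertex $(\sqrt2,\sqrt3)$ is added to $M_D$, then $\Lambda=\{0\}$ and $\mathcal B_n\equiv0$.

For the proofs we translate $\chi$, and correspondingly $z$, so that $\chi_*=0$. Put
$$f(\chi)=\tilde Q(q,z-T\chi)-Q_\mu(0)+\lambda_*^\top\chi,\qquad F=\mathbb Ef .$$
Fix a small cube $X$ centred at $0$ on which (A4) holds and $F$ is strongly convex. Let $p_1(\chi)=p(\chi)-p(0)-\lambda_*^\top\chi\ge0$ on $X$, and $p_1=+\infty$ elsewhere. With $f_1,\dots,f_n$ the sampled copies of $f$, set
$$R_n=\sum_{j=1}^nf_j,\qquad S_n=np_1+R_n,\qquad V_n=\mathbb E\,S_n^*,$$
where $*$ denotes the convex conjugate. The function $V_n$ is finite, convex and Lipschitz. The next lemma is the classical second-order statement in the form we need.

**Lemma 2.4** *For some $c>0$, with probability $1-O(e^{-cn})$ the minimizers of $S_n$ are exactly the optimal tenders of the sampled problem. Moreover,*
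$$\mathbb E\hat\varphi_n=\varphi(Q_\mu)-\frac{V_n(0)}n+O(e^{-cn}),\qquad V_n(0)\to\tfrac12\mathbb E\,Z^\top Y(Z),$$
*and $n(\hat\varphi_n-\varphi(Q_\mu))-R_n(0)$ is bounded in $L^2$.*

**Proof:** Let $\mathbb G_n=R_n-R_n(0)-nF$. Since $f$ is uniformly Lipschitz, Hoeffding's inequality and chaining ([24], Section 2.2) give
$$\mathbb P\Big(\sup_{|\chi|\le\varrho}|\mathbb G_n(\chi)|\ge t\sqrt n\,\varrho\Big)\le2e^{-ct^2}.$$
We have $F\ge c_0|\cdot|^2$ on $X$. Consider a ball of radius $\varrho$ about $0$ in $X$. Outside an event of probability $2e^{-c'n\varrho^2}$, the supremum is below $c_0n\varrho^2$. Then $S_n>S_n(0)$ on the boundary sphere. By convexity, all minimizers, with or without the restriction to $X$, lie in the ball, and $S_n(0)-\min S_n\le c_0n\varrho^2$.

Since $C$ is bounded, this gap is always $O(n)$, again with or without the restriction. It therefore has exponential tails uniformly in $n$. As $\mathbb ES_n(0)=0$, only its limit law remains to be found.

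Let $J$ be the proximal map of $p_1$; it equals $J_0$ near $0$. The gradient of $(p_1+F)^*$ is Lipschitz and maps $t-Jt+\nabla F(Jt)$ to $Jt$. Consequently $\epsilon^{-1}\nabla(p_1+F)^*(\epsilon\xi)\to Y(\xi)$ as $\epsilon\downarrow0$. Integration gives, locally uniformly,

$$(2.4)\qquad \epsilon^{-2}(p_1+F)^*(\epsilon\xi)\to\tfrac12\xi^\top Y(\xi).$$

Put $Z_n=n^{-1/2}\nabla R_n(0)$. By dominated convergence, $\mathbb G_n(y/\sqrt n)-Z_n^\top y\to0$ in $L^2$ for each $y$. The convexity lemma [14] makes this uniform on compact sets, in probability. The rescaled minimizers of the exact and the linearized problem are tight. Hence
$$S_n(0)-\min S_n=n(p_1+F)^*(-Z_n/\sqrt n)+o_P(1),$$
and (2.4) and the central limit theorem finish the proof. □

In the notation of [3], formula (2.4) says that $\varphi''(Q_\mu;v)=-\frac12\xi^\top Y(\xi)$ for the direction $v(\chi)=-\xi^\top\chi$.

## 3 Averaged Marginal Values

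Let $\mathcal K$ be the space of functions $\kappa(u)=\int\hat\kappa(\theta)e^{i\theta^\top u}\mathrm d\theta$ with $\hat\kappa\in C_c^\infty(\mathbb R^s)$. We expand $\int\kappa V_n$ for $\kappa\in\mathcal K$.

Put $\Phi(\chi,\theta)=\mathbb E\,e^{i\theta^\top\nabla f(\chi)}$. For $\chi\in X$ and $w\in\Lambda$, Section 2 gives

$$(3.1)\qquad \Phi(\chi,\theta+2\pi w)=e^{2\pi i\gamma(w)}\Phi(\chi,\theta),\qquad |\Phi(\chi,\theta)|<1\ \text{ for }\theta\notin2\pi\Lambda .$$

For $0<\tau\le1$, let $h_\tau$ be the convolution of $\tilde Q(q,\cdot)$ with a standard mollifier of radius $\tau$, and let
$$f_\tau(\chi)=h_\tau(z-T\chi)-Q_\mu(0)+\lambda_*^\top\chi+\tfrac\tau2|\chi|^2 .$$
The constant 1 counts as a minor of order zero.

**Lemma 3.1** *Let $\mathsf m$ be a minor, and let $b=1$ or $b=\chi^\top\nabla f_\tau-f_\tau$. Along one sequence $\tau\to0$, all the functions*

$$(3.2)\qquad (\chi,\theta)\mapsto\mathbb E\big[b\;\mathsf m(\nabla^2f_\tau(\chi))\,e^{i\theta^\top\nabla f_\tau(\chi)}\big]$$

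*converge locally uniformly with all derivatives. For $b=\mathsf m=1$ the limit is $\Phi$. The limit $M(\chi,\theta)$ of $\mathbb E[\nabla^2f_\tau\, e^{i\theta^\top\nabla f_\tau}]$ satisfies*
$$M(0,2\pi w)=\Phi(0,2\pi w)\,H_w\qquad(w\in\Lambda).$$
*In particular, $H_0=H$.*

**Proof:** Every minor of a positive semidefinite matrix $N$ has modulus at most $\det(I+N)$. By the Cauchy–Binet formula, $|\mathsf m(\nabla^2f_\tau)|$ is therefore at most a constant times $\det(I+\nabla^2h_\tau)$. The integral of this determinant over a unit ball is the volume of the image of the ball under $y\mapsto y+\nabla h_\tau(y)$. Since $\nabla h_\tau\in M_D(q)$, the volume is bounded uniformly in the ball, in $q$ and in $\tau$.

Substitute $z=T\chi+y$ in (3.2). Derivatives in $\chi$ then fall only on $\Theta_{q,T}(T\chi+y)$, on polynomials in $\chi$ and on $e^{i\tau\theta^\top\chi}$. Derivatives in $\theta$ produce locally bounded factors, and $b$ grows linearly in $y$. Summing over unit balls and using (A3), we bound every derivative locally, uniformly in $\tau$. The Arzelà–Ascoli theorem provides the sequence. The limit $\Phi$ is identified by $\nabla f_\tau(\chi)\to\nabla f(\chi)$ almost surely.

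To compute $M$, fix $(q,T)$. An $O(\tau)$-neighbourhood of the normal cones of codimension at least two has probability $O(\tau^2)$, while $\nabla^2h_\tau=O(1/\tau)$. It can be neglected. Elsewhere the Hessian vanishes except near a single cone $K_e$, belonging to an edge $[d,d+e]$. There $h_\tau(y)=d^\top y+\eta(e^\top y)$, where $\eta'$ increases from 0 to 1. Integrating across $K_e$ and letting $\tau\to0$ gives the contribution
$$\rho_e\,T^\top ee^\top T\int_0^1e^{i\theta^\top(\lambda_*-T^\top d-tT^\top e)}\,\mathrm dt .$$
For $\theta=2\pi w$, the number $e^\top Tw$ is almost surely an integer. The integral equals $e^{2\pi i\gamma(w)}$ if this integer is zero, and it vanishes otherwise. Dominated convergence allows us to average over $(q,T)$. □

For symmetric $0\preceq P\preceq I$, put
$$D_P(N)=\det(I-P+NP)=\det(I-P+P^{1/2}NP^{1/2}),\qquad D_P'(N)=\tfrac{\mathrm d}{\mathrm dt}D_P(N+tI)\big|_{t=0}.$$
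Both are linear combinations of minors of $N$. If $P_kw=w\ne0$, then $G_{k,w}w=0$, so $\operatorname{adj}G_{k,w}$ is a multiple of $ww^\top$. In that case

$$(3.3)\qquad D'_{P_k}(H_w)=\operatorname{tr}(P_k\operatorname{adj}G_{k,w})=\operatorname{tr}\operatorname{adj}G_{k,w}.$$

Recall that $J$ is the proximal map of $p_1$. An *amplitude* is a function $a(t,\theta,1/n)$ which, on the interior of each polyhedron where $J$ is affine, is a polynomial in $t$ and $1/n$ whose coefficients are smooth functions of $(Jt,\theta)$. For $n>s$ and $\kappa\in\mathcal K$ we associate with it
$$I_n[a](t)=n^s\int\hat\kappa(\theta)\,a(t,\theta,1/n)\,e^{in\theta^\top(t-Jt)}\,\Phi(Jt,\theta)^{n-s-1}\,\mathrm d\theta .$$

**Proposition 3.2** *There are amplitudes $a^0,a^1,a^2$, independent of $\kappa$, such that for all $n>s$, all $\kappa\in\mathcal K$ and all continuous $\ell$,*

$$(3.4)\qquad \int\kappa(u)\,\mathbb E\,\ell(\nabla S_n^*(u))\,\mathrm du=\int\ell(Jt)\,I_n[a^0](t)\,\mathrm dt,$$

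$$(3.5)\qquad \int(\Delta\kappa)V_n=\frac1n\int I_n[a^1],\qquad\qquad \int\kappa V_n=n\int I_n[a^2].$$

*Where $\Phi\ne0$, with $P=J'(t)$ and with $\Phi$ and $M$ evaluated at $(Jt,\theta)$,*
$$a^0(t,\theta,0)=\Phi^{s+1}D_P(M/\Phi),\qquad a^1(t,\theta,0)=\Phi^{s+1}D'_P(M/\Phi).$$

**Proof:** First replace $f$ by $f_\tau$. Then $S_n$ is strongly convex and $\nabla S_n^*$ is Lipschitz. The pairs $(Jt,t-Jt)$ parametrize the graph of $\partial p_1$. Hence the normal map (cf. [17])
$$U(t)=n(t-Jt)+\nabla R_n(Jt)$$
is a piecewise smooth bijection of $\mathbb R^s$, and $\nabla S_n^*(U(t))=Jt$. With $\chi=Jt$ and $N=\nabla^2R_n(\chi)/n$, we have almost everywhere
$$\det U'=n^sD_P(N)>0,\qquad (\Delta S_n^*)(U)\,\det U'=n^{s-1}D_P'(N),$$
$$S_n^*(U)=n\big[(t-\chi)^\top\chi-p_1(\chi)\big]+\sum_j\big(\chi^\top\nabla f_j(\chi)-f_j(\chi)\big).$$
The square bracket is a polynomial in $t$ wherever $J$ is affine, because $p_1(Jt)+\frac12|t-Jt|^2$ has gradient $t-Jt$.

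Substitute $u=U(t)$ in the three left-hand sides, after moving $\Delta$ onto $S_n^*$ in the second. Apply Fubini's theorem and insert the Fourier integral for $\kappa(U(t))$. What remains are expectations of $\mathsf m(N)\prod_je^{i\theta^\top\nabla f_j}$, possibly with one more factor $n^{-1}\sum_jb_j$.

Let $\mathsf m$ have order $k$. Expand $\mathsf m(N)$ multilinearly in its rows, and group the rows by the observation they come from. A partition into $l$ groups occurs $n(n-1)\cdots(n-l+1)$ times. Laplace expansion turns the corresponding determinant into a signed sum of products, with one minor from each of $l$ different observations. By independence, the expectation is $\Phi^{n-l}$ times a polynomial in the functions (3.2), where for now $\Phi$ and $M$ refer to $f_\tau$.

Only $l=k$ contributes to the constant term in $1/n$, and it gives $\Phi^{n-k}\mathsf m(M)$. The extra factor $n^{-1}\sum_jb_j$ involves at most one further observation. This proves the formulas for $f_\tau$.

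Now let $\tau\to0$ with $n$ fixed. The conjugates converge uniformly, and their gradients converge boundedly almost everywhere. On the right-hand sides, Lemma 3.1 and integration by parts in $\theta$ give the majorant $\mathrm{const}\,(1+|t|)^{-s-1}$, since $Jt$ stays in $X$. Both sides therefore converge. □

**Lemma 3.3** *Let $a$ be an amplitude, $\kappa\in\mathcal K$ and $\epsilon=n^{-1/2}$. For almost all $t\in\Gamma_k$,*

$$(3.6)\qquad \epsilon^sI_n[a](\epsilon t)=\sum_{w\in\Lambda}e^{2\pi i\,(n\gamma(w)+w^\top(I-P_k)t/\epsilon)}\,\psi_{k,w}(t,\epsilon)+\varrho_n(t).$$

*The sum is finite, and $\int(1+|t|)|\varrho_n(t)|\,\mathrm dt$ decreases faster than any power of $1/n$. Each map $\epsilon\mapsto\psi_{k,w}(\cdot,\epsilon)$ is smooth from $[-1,1]$ to the Schwartz space. If $a_k$ is the form of $a$ on $\Gamma_k$ near $0$, and $\mathcal N_\Sigma$ is the density of $Z$, then*

$$(3.7)\qquad \psi_{k,w}(t,0)=(2\pi)^s\hat\kappa(2\pi w)\,\frac{a_k(0,2\pi w,0)}{\Phi(0,2\pi w)^{s+1}}\;\mathcal N_\Sigma(L_kt).$$

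*For every $N$,*

$$(3.8)\qquad \int I_n[a]=\sum_{w}e^{2\pi in\gamma(w)}\sum_{j=0}^{N-1}c_{w,j}\,n^{-j/2}+O(n^{-N/2}),$$

*with the following properties.*

(i) *$c_{w,0}=\sum_{k:P_kw=w}\int_{\Gamma_k}\psi_{k,w}(t,0)\,\mathrm dt$.*

(ii) *$c_{0,j}$ is the integral of $\kappa$ against a polynomial independent of $\kappa$.*

(iii) *If some vector $l$ satisfies $\Gamma_k+\mathbb Rl=\Gamma_k$ and $w^\top(I-P_k)l\ne0$ for all $k$, then $c_{w,j}=0$ for all $j$.*

(iv) *In the regular case, $c_{w,j}=0$ for odd $j$.*

(v) *If $\kappa$ is translated by $u$, the constant in the remainder grows at most polynomially in $|u|$.*

**Proof:** Put $\bar U(t)=t-Jt+\nabla F(Jt)$. Since $(t-Jt)^\top Jt\ge0$ and $F$ is strongly convex on $X$, we have $|Jt|\le\mathrm{const}\,|\bar U(t)|$. Therefore

$$(3.9)\qquad |\bar U(t)|\ge c|t| .$$

For small $t$, the same holds for the map $\bar U_k$ obtained by replacing $J$ with $P_k$. For $\chi\in X$ and small $\theta$, Taylor's formula gives

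$$(3.10)\qquad \Phi(\chi,\theta)=\exp\big(i\theta^\top\nabla F(\chi)-\tfrac12\theta^\top\Sigma(\chi,\theta)\theta\big).$$

The matrix $\Sigma(\chi,\theta)$ is smooth, its real part is uniformly positive definite, and $\Sigma(0,0)=\Sigma$.

Fix an even cutoff $\zeta\in C_c^\infty(\mathbb R^s)$ equal to 1 near 0. Choose its support so small that these local statements apply on it, that $J=J_0$ on it, and that its translates by $2\pi\Lambda$ are disjoint.

Split $\hat\kappa$ into the finitely many non-zero pieces $\hat\kappa\,\zeta(\cdot-2\pi w)$ and a rest. On the support of the rest, $|\Phi|$ stays below a constant less than 1, by (3.1). Integration by parts in $\theta$ shows that the rest contributes a term which is exponentially small in $n$ and rapidly decreasing in $t$.

In the piece belonging to $w$, put $\theta=2\pi w+\epsilon\eta$. By (3.1) and (3.10), its contribution to $\epsilon^sI_n[a](t)$ is
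$$e^{2\pi in(\gamma(w)+w^\top(t-Jt))}\;\Xi\big(t,\bar U(t)/\epsilon,\epsilon\big),$$
where
$$\Xi(t,\xi,\epsilon)=\int\zeta(\epsilon\eta)\,\frac{\hat\kappa(\theta)\,a(t,\theta,\epsilon^2)}{\Phi(Jt,\theta)^{s+1}}\;e^{i\eta^\top\xi-\frac12\eta^\top\Sigma(Jt,\epsilon\eta)\eta}\,\mathrm d\eta .$$

Consider a polyhedron where $J$ is affine, and let $|\epsilon|\le1$. Apart from the factor $e^{i\eta^\top\xi}$, the integrand and all its derivatives have Gaussian decay in $\eta$ and polynomial growth in $t$ of fixed degree. Hence $\Xi$ and all its derivatives decrease rapidly in $\xi$. By (3.9), multiplying the contribution by $\zeta(t)$ causes an error of the size allowed for $\varrho_n$.

Let $\Xi_k$ be the formula for $\Xi$ with $P_k$ and $a_k$ in place of $J$ and $a$. For all $t\in\mathbb R^s$ set
$$\psi_{k,w}(t,\epsilon)=\zeta(\epsilon t)\;\Xi_k\big(\epsilon t,\ \bar U_k(\epsilon t)/\epsilon,\ \epsilon\big).$$
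The middle argument equals $\int_0^1\bar U_k'(\sigma\epsilon t)\,t\,\mathrm d\sigma$. On the support of $\zeta(\epsilon t)$ it is smooth, has polynomially bounded derivatives and has modulus at least $c|t|$. At $\epsilon=0$ it equals $L_kt$. This proves (3.6) and (3.7). The substitution $\eta\to-\eta$ also shows that $\psi_{k,w}(-t,-\epsilon)=\psi_{k,w}(t,\epsilon)$.

Taylor expansion of $\psi_{k,w}$ in $\epsilon$ leaves integrals $\int_\Gamma e^{i\omega^\top t/\epsilon}\psi(t)\,\mathrm dt$, with $\Gamma$ a polyhedral cone and $\psi$ a Schwartz function. If $\omega\perp\Gamma$, such an integral does not depend on $\epsilon$. Otherwise, integrate by parts along a vector $l$ in the span of $\Gamma$ with $\omega^\top l\neq0$. The result is $\epsilon$ times a combination of integrals of the same type over $\Gamma$ and its facets. No facet terms occur if $\Gamma+\mathbb Rl=\Gamma$. Iteration gives (3.8), (i) and (iii).

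Property (iv) follows from (iii) if $J_0w\ne w$, and from the symmetry of $\psi_{k,w}$ otherwise. The Taylor coefficients of $\psi_{k,0}$ are linear in finitely many derivatives of $\hat\kappa$ at 0, which gives (ii). All bounds involve only the support of $\hat\kappa$ and the suprema of finitely many of its derivatives. Translation multiplies $\hat\kappa$ by $e^{-i\theta^\top u}$, so (v) follows. □

## 4 Expansions of Sampled Marginal Values

**Theorem 4.1** *Assume* (A1)–(A5)*, with $g$ convex quadratic and $C$ a polytope. Then there are constants $a_{3/2}$ and $a_2$ such that*
$$\mathbb E\hat\varphi_n=\varphi(Q_\mu)+\frac{a_1}n+\frac{a_{3/2}}{n^{3/2}}+\frac1{n^2}\Big(a_2+\sum_{w\in\Lambda_0}\frac{\beta(w)}{2|w|^2}B_2\big(n\gamma(w)\big)\Big)+o(n^{-2}),$$
*where $a_1=-\frac12\mathbb E\,Z^\top Y(Z)$. In the regular case, $a_{3/2}=0$.*

**Proof:** Let $\kappa\in\mathcal K$, and let $\zeta$ be the cutoff from the preceding proof. Write $\kappa=\kappa'+\Delta\kappa''$, where
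$$\hat\kappa'=\zeta\hat\kappa,\qquad \hat\kappa''=-(1-\zeta)\hat\kappa/|\theta|^2 .$$

To $\kappa'$ we apply the second formula in (3.5). Only $w=0$ contributes, and $\kappa'$ has the same moments as $\kappa$.

To $\kappa''$ we apply the first formula in (3.5). Note that $\int_{\Gamma_k}\mathcal N_\Sigma(L_kt)\,\mathrm dt=\nu_k/\det L_k$. Lemma 3.1, (3.3), (3.7) and Lemma 3.3(i) then yield
$$\int(\Delta\kappa'')V_n=-\frac1n\sum_{w\ne0}e^{2\pi in\gamma(w)}\,(2\pi)^s\hat\kappa(2\pi w)\,\frac{\beta(w)}{4\pi^2|w|^2}+O(n^{-3/2}).$$
By (2.3), the sum equals $\int\kappa\mathcal B_n$. Hence there are polynomials $v_0,\dots,v_4$, independent of $\kappa$, with

$$(4.1)\qquad \int\kappa V_n=\int\kappa\,\Big(\sum_{j=0}^4n^{1-j/2}v_j-\frac1n\mathcal B_n\Big)+O(n^{-3/2}).$$

They may be taken real, and $v_3=0$ in the regular case. It remains to remove $\kappa$ from (4.1).

Fix an even probability density $\kappa_0\in\mathcal K$ with $\zeta=1$ on the support of $\hat\kappa_0$. The normalized square of an even real function with small spectrum will do. The function $V_n*\kappa_0$ is convex. By (3.5) and (3.8), its Laplacian at each point is $O(1/n)$, and hence so is its whole Hessian.

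Applying (4.1) to the second derivatives of translates of $\kappa_0$, we get $(\nabla^2v_j)*\kappa_0=0$ for $j\le3$. Convolution with $\kappa_0$ is injective on polynomials. Thus $v_0,\dots,v_3$ are affine, and
$$\Omega_n=n\Big(V_n-\sum_{j=0}^3n^{1-j/2}v_j\Big)$$
is convex.

By (4.1) and Lemma 3.3(v), $|\Omega_n*\kappa_0(u)|\le\mathrm{const}\,(1+|u|)^N$ for some $N$, uniformly in $n$. Jensen's inequality gives $\Omega_n\le\Omega_n*\kappa_0$. Integrating $2\Omega_n(u)\le\Omega_n(0)+\Omega_n(2u)$ against $\kappa_0$ bounds $\Omega_n(0)$ from below. Finally, $\Omega_n(u)\ge2\Omega_n(0)-\Omega_n(-u)$. Altogether,

$$(4.2)\qquad |\Omega_n(u)|\le\mathrm{const}\,(1+|u|)^N .$$

By convexity and (4.2), every subsequence of $\Omega_n-v_4+\mathcal B_n$ has a locally uniformly convergent subsequence. The limit has polynomial growth. By (4.1) and dominated convergence it annihilates $\mathcal K$, so its Fourier transform vanishes and it is zero. In particular,
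$$\Omega_n(0)=v_4(0)-\mathcal B_n(0)+o(1).$$

Lemma 2.4 now forces $v_0(0)=v_1(0)=0$ and $v_2(0)=-a_1$. The assertion follows with $a_{3/2}=-v_3(0)$ and $a_2=-v_4(0)$. □

**Example 4.2** The term $n^{-3/2}$ does occur. Let $\tilde Q(q,t)=|t|$, $g=0$ and $T=A=1$. Let the density have median 0, with $\Theta(0)>0$ and $\Theta'(0)\ne0$. Put $\Psi_n(t)=\mathbb E\big(n-2\,\mathrm{Bin}(n,\frac12+t)\big)_+$. For $C=\pm[0,1]$, integration of the slope of the sampled objective gives
$$n\big(\varphi(Q_\mu)-\mathbb E\hat\varphi_n\big)=\int_0^1\Psi_n\Big(\int_0^\chi\Theta(\pm y)\,\mathrm dy\Big)\,\mathrm d\chi .$$
Up to exponentially small terms, the two right-hand sides differ by
$$\int_0^{t_0}\Psi_n(t)\,\big(-2t\,\Theta'(0)\Theta(0)^{-3}+O(t^2)\big)\,\mathrm dt$$
for a small $t_0>0$. By the central limit theorem and Hoeffding's inequality, this has exact order $n^{-1/2}$. Hence $a_{3/2}\neq0$ for at least one of the two sets.

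The jackknife estimator is $\hat\varphi_n^J=n\hat\varphi_n-\frac{n-1}n\sum_j\hat\varphi_{n,j}$, where $\hat\varphi_{n,j}$ is computed without the $j$-th observation.

**Corollary 4.3** *Under the assumptions of Theorem 4.1,*
$$\mathbb E\hat\varphi_n^J-\varphi(Q_\mu)=\frac{\mathcal B_n(0)-\mathcal B_{n-1}(0)}n+o(1/n).$$
*This bias is $o(1/n)$ if and only if $\gamma(w)=0$ for every $w\in\Lambda_0$ with $\beta(w)>0$.*

**Proof:** The formula follows from $\mathbb E\hat\varphi_n^J=n\mathbb E\hat\varphi_n-(n-1)\mathbb E\hat\varphi_{n-1}$. If the condition holds, $\mathcal B_n(0)$ is constant. For the converse, note that $\Lambda$ is finitely generated and $\gamma$ is additive modulo 1. By simultaneous Diophantine approximation, there is a sequence $n\to\infty$ along which $n\gamma(w)\to0$ modulo 1 for all $w\in\Lambda$. Along it,
$$\mathcal B_n(0)-\mathcal B_{n-1}(0)\to\sum_{w\in\Lambda_0}\frac{\beta(w)}{2|w|^2}\,\gamma(w)\big(1-\gamma(w)\big),$$
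and this limit is positive if the condition fails. □

In Example 2.2 the last sum equals $-a_1$. Along a subsequence, the jackknife there only reverses the sign of the leading bias. In Example 2.3 it fails for the triangle and succeeds for the quadrilateral. It also succeeds whenever the law of $\Pi(\chi_*)$ has a non-zero absolutely continuous part, since then $\Lambda=\{0\}$.

For rational linear programs the averaging can be removed exactly. The next lemma uses the Gramian technique for shift-invariant spaces (cf. [1]).

**Lemma 4.4** *Let $E\subset\mathbb Z^s\setminus\{0\}$ be finite. There is a $\kappa\in\mathcal K$ such that $\int\kappa V=V(0)$ for every Lipschitz function $V$ that is affine on each chamber of the hyperplanes $\{u:l^\top u=j\}$, $l\in E$, $j\in\mathbb Z$.*

**Proof:** The functions on $[0,1]^s$ that are affine on each chamber form a finite-dimensional space. Let $\psi$ be the column vector of a real orthonormal basis, extended by zero outside the cube. Choose a vector $c$ such that $V(0)=c^\top\int V\psi$ for the continuous members $V$ of this space.

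Put $\Psi(\theta)=\int\psi(u)e^{i\theta^\top u}\mathrm du$, and let $\Psi^\dagger$ be its conjugate transpose. Parseval's identity gives $\sum_{j\in\mathbb Z^s}(\Psi\Psi^\dagger)(\theta+2\pi j)=I$. Take a non-negative $\eta\in C_c^\infty$ equal to 1 on a sufficiently large ball. By compactness, the smooth periodic matrix
$$\mathcal G(\theta)=\sum_j(\eta\Psi\Psi^\dagger)(\theta+2\pi j)$$
is everywhere positive definite.

Set $\hat\kappa=(2\pi)^{-s}\eta\,\Psi^\dagger\mathcal G^{-1}c$. The periodization of $\hat\kappa\Psi$ is the constant $(2\pi)^{-s}c$. Therefore $\int\kappa(u)\psi(u-j)\,\mathrm du$ equals $c$ for $j=0$ and vanishes for all other $j\in\mathbb Z^s$. The arrangement is $\mathbb Z^s$-periodic, so we may expand $V$ on each unit cube in the translated basis and sum. □

**Theorem 4.5** *In addition to the assumptions of Theorem 4.1, let $g$ be linear and let $(q,T)$ have finitely many values. Let these values, $\nabla g$, $A$, $W$ and the constraint matrix of $C$ be rational. Then there is an integer $N_0\ge1$, depending only on these data and on $C$, and there are $N_0$-periodic sequences $c_j(n)$ such that, for every $N\ge3$,*
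$$\mathbb E\hat\varphi_n=\varphi(Q_\mu)+\sum_{j=2}^{N-1}\frac{c_j(n)}{n^{j/2}}+O(n^{-N/2}).$$
*In the regular case only integer powers of $1/n$ occur.*

**Proof:** The terms containing $\lambda_*$ cancel in $S_n$. Hence
$$\partial S_n(\chi)=n\,\partial p(\chi)+N_X(\chi)-\sum_{j=1}^nT_j^\top\mathcal F_j,$$
where $\mathcal F_j$ is a face of $M_D(q_j)$. Moreover, $\partial p(\chi)=\{\lambda:A^\top\lambda-\nabla g\in N_C(x)\}$ for any $x$ attaining $p(\chi)$. Thus every non-empty $\partial S_n(\chi)$ is a Minkowski sum, with repetitions, of members of one finite family of rational polyhedra.

The normal fan of such a sum depends only on which members occur. The facet normals of the full-dimensional sums can therefore be chosen from a finite set $E\subset\mathbb Z^s\setminus\{0\}$. Support functions add under Minkowski sums. After multiplying $E$ by a common denominator, every facet lies in a hyperplane of Lemma 4.4, whatever $n$ and the sample may be.

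The full-dimensional sets $\partial S_n(\chi)$ are the domains of linearity of $S_n^*$. So $V_n$ is affine on every chamber, and one fixed $\kappa\in\mathcal K$ satisfies $V_n(0)=\int\kappa V_n$ for all $n$.

Now (3.5), (3.8) and Lemma 2.4 give an expansion to every order. Its coefficients are finite combinations of the sequences $e^{2\pi in\gamma(w)}$. In the regular case the odd ones vanish by Lemma 3.3(iv).

It remains to prove periodicity. Near 0, $p_1$ is the support function of $\partial p(0)-\lambda_*$. By Moreau's decomposition, $J_0$ is the projection onto the polar of the tangent cone to $\partial p(0)$ at $\lambda_*$. Let $L$ be the lineality space of that tangent cone. The $\Gamma_k$ can be chosen invariant under $L$, and $P_k=0$ on $L$. By Lemma 3.3(iii), only vectors $w\perp L$ contribute.

The differences of the values of $\Pi(0)$ generate a lattice $\mathcal Z\subset\mathbb Q^s$ of full rank. Fix one value $\Pi_0$. Choose $N_0$ so that each non-empty face of each of the finitely many rational polyhedra $\partial p(\chi)$ contains a point $\lambda$ with $N_0(\lambda-\Pi_0)\in\mathcal Z$.

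Take such a $\lambda$ in the smallest face of $\partial p(0)$ containing $\lambda_*$. Then $\lambda-\lambda_*\in L$. For $w\in\Lambda$ with $w\perp L$ we obtain
$$N_0\gamma(w)\equiv N_0\,w^\top(\lambda-\Pi_0)\equiv0\pmod 1 .$$
All coefficients are therefore $N_0$-periodic. Those of order $j=0$ and $j=1$ vanish by Theorem 4.1. □

Fix $k\ge1$ and a sample of size $2^kn$. For $l=0,\dots,k$, split the sample into blocks of length $2^ln$, and let $\bar\varphi_l$ be the mean of their optimal values. Let $\alpha_0,\dots,\alpha_k$ solve the Vandermonde system
$$\sum_l\alpha_l=1,\qquad \sum_l\alpha_l2^{-lj/2}=0\quad(j=2,\dots,k+1).$$

**Corollary 4.6** *The estimator $\sum_l\alpha_l\bar\varphi_l$ has bias $O(n^{-1-k/2})$ in each of the following cases:*

(i) *the assumptions of Theorem 4.1 hold and $k\le2$;*

(ii) *the assumptions of Theorem 4.5 hold, $k$ is arbitrary, and $n$ runs through the multiples of $N_0$.*

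*In both cases it differs from $\hat\varphi_{2^kn}$ by $O(1/n)$ in $L^2$.*

**Proof:** The weights cancel the terms $j=2,\dots,k+1$ of the respective expansion. By Lemma 2.4, every $\bar\varphi_l$ equals $\varphi(Q_\mu)+R_{2^kn}(0)/(2^kn)$ up to $O(1/n)$ in $L^2$. □

The same tools apply to the solutions.

**Theorem 4.7** *Under the assumptions of Theorem 4.1, let $\hat x_n$ be any measurable solution of the sampled problem. Then*
$$\sup_\ell\Big|\mathbb E\,\ell\big(\sqrt n\,(A\hat x_n-\chi_*)\big)-\mathbb E\,\ell\big(Y(Z)\big)\Big|=O(n^{-1/2}),$$
*where $\ell$ ranges over all 1-Lipschitz functions. In the regular case, $Y(Z)$ is a centred normal vector and $\mathbb E\,A\hat x_n=\chi_*+O(1/n)$.*

**Proof:** By Lemma 2.4, we may replace $A\hat x_n-\chi_*$ by a measurable minimizer $\hat\chi$ of $S_n$. Then $\hat\chi\in\partial S_n^*(0)$. The function $b(u)=S_n^*(u)-S_n^*(0)-u^\top\hat\chi$ is convex and non-negative. Since $\mathbb E\hat\chi\in\partial V_n(0)$, there is an $\omega_n\in\partial\Omega_n(0)$ with
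$$n\,\mathbb Eb(u)=\Omega_n(u)-\Omega_n(0)-u^\top\omega_n\le\mathrm{const}\,(1+|u|)^{N+1},$$
where the bound comes from (4.2).

With the unit vectors $e_j$, convexity gives $|\partial_jb(u)|\le b(u+e_j)+b(u-e_j)$. Hence
$$\int\kappa_0(u)\,\mathbb E\,|\nabla S_n^*(u)-\hat\chi|\,\mathrm du=O(1/n).$$

We may assume $\ell(0)=0$. Apply (3.4) to $\kappa_0$ and $\ell(\sqrt n\,\cdot)$, and use (3.6). Only $w=0$ occurs, so uniformly in $\ell$,
$$\mathbb E\,\ell(\sqrt n\,\hat\chi)=\sum_k\int_{\Gamma_k}\ell(P_kt)\,\psi_{k,0}(t,0)\,\mathrm dt+O(n^{-1/2}).$$
By (3.7), $\psi_{k,0}(t,0)=\det L_k\cdot\mathcal N_\Sigma(L_kt)$. The sum is therefore $\mathbb E\,\ell(Y(Z))$. In the regular case $Y$ is linear, and linear functions $\ell$ give the last assertion. □

**Remark 4.8** All constants in the remainders depend on the instance, and the period $N_0$ may be large. We give no closed form for $a_{3/2}$ and $a_2$. Outside the setting of Theorem 4.5, we prove no rate for the remainder $o(n^{-2})$. Densities with jumps, such as uniform ones, are not covered by (A3).
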